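# Exact conditions for strong consistency of Support Vector Machines under heavy tails and contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support Vector Machines (SVMs) with a convex Lipschitz continuous loss and a bounded, sufficiently rich kernel are risk consistent without any moment condition, once the loss is shifted. Christmann, Van Messem, and Steinwart proved almost sure convergence for regularization parameters with $\lambda_n\to0$ and $n\lambda_n^{2+\delta}\to\infty$. We show that $\lambda_n\to0$ and $\liminf n\lambda_n>0$ suffice, with a single null set for all such sequences, even if an adversary rewrites a fraction $o(\sqrt{\lambda_n})$ of the sample. None of these conditions can be relaxed. We also remove the convexity assumption. Almost sure consistency is then characterized by a series test, whose threshold is $\lambda_n\asymp(\ln\ln n)/n$. The iterated logarithm is needed only when convexity and the moment condition are both absent.

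AMS 2000 subject classifications: Primary 62G20; secondary 62G35, 62G08, 60F15, 68Q32.

## 1. INTRODUCTION

In supervised learning one observes independent pairs $(X_1,Y_1),(X_2,Y_2),\ldots$ with an unknown distribution P on $\mathcal X\times\mathcal Y$ and looks for a function $f$ that predicts $Y$ from $X$. Predictions are judged by a loss $L:\mathcal X\times\mathcal Y\times\mathbb R\to[0,\infty)$, which we take to be Lipschitz continuous in its last argument, with constant $|L|_1$. If $Y$ has heavy tails, every $f$ may have infinite expected loss. One therefore works with the *shifted loss* and its risk,

$$L^\star(x,y,t):=L(x,y,t)-L(x,y,0),\qquad \mathcal R_{L^\star,\mathrm P}(f):=\mathbb E_{\mathrm P}L^\star(X,Y,f(X)),$$

a device that goes back to Huber [1967]. The Bayes risk $\mathcal R^*_{L^\star,\mathrm P}\in[-\infty,0]$ is the infimum over all measurable $f$ for which this expectation exists in $[-\infty,\infty]$.

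Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\Phi(x):=k(\cdot,x)$. Put $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}$. For a distribution Q and $\lambda>0$, an SVM $f_{L^\star,\mathrm Q,\lambda}$ is a minimizer over $\mathcal H$ of

$$\mathcal R^{reg}_{L^\star,\mathrm Q,\lambda}(f):=\mathcal R_{L^\star,\mathrm Q}(f)+\lambda\|f\|_{\mathcal H}^2 .$$

The empirical SVM uses the empirical distribution $\mathrm D_n$ of the first $n$ observations.

Our starting point is Theorem 8 of Christmann, Van Messem, and Steinwart [2009], cited below as CVS. For convex $L$, a bounded kernel with a dense separable RKHS, and $\lambda_n\to0$, it states that

$$\mathcal R_{L^\star,\mathrm P}(f_{L^\star,\mathrm D_n,\lambda_n})\to\mathcal R^*_{L^\star,\mathrm P}\quad\text{for every P}.\tag{1}$$

The convergence is in probability if $n\lambda_n^2\to\infty$, and almost sure if $n\lambda_n^{2+\delta}\to\infty$ for some $\delta>0$. Consistency for shifted losses was extended to additive models by Christmann and Hable [2012] and to localized SVMs by Dumpert and Christmann [2018]. Köhler [2023] studied its relation to $L_1$-consistency.

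Weaker conditions follow from general results on strongly convex objectives. The stability argument of Bousquet and Elisseeff [2002] yields (1) in probability if $n\lambda_n\to\infty$. Sridharan, Shalev-Shwartz, and Srebro [2008] bound the excess regularized risk by $O(t/(n\lambda))$ with probability $1-e^{-t}$, $t\ge1$. This yields (1) almost surely if $n\lambda_n/\ln n\to\infty$. These are the best conditions we know how to extract from the literature in the generality of CVS. Results that allow smaller parameters use clipped predictors or capacity assumptions on the kernel, see Steinwart and Christmann [2008, Chapter 7].

Small parameters appear to conflict with robustness. If a fraction $\varepsilon_n$ of the data is corrupted, the bias bound in Theorem 12 of CVS preserves (1) only when $\varepsilon_n=o(\lambda_n)$. For $\lambda_n\asymp1/n$ this does not allow a single outlier. Moreover, Hable and Christmann [2011] showed that qualitative robustness fails when $\lambda_n\to0$.

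This paper determines exactly which amounts of regularization and contamination are compatible with almost sure consistency for all P. For convex losses, $\lambda_n\asymp1/n$ is admissible, together with $o(\sqrt n)$ arbitrary outliers. At this scale the law of the iterated logarithm can make the regularized risk of the SVM almost surely unbounded, so no bound on the regularized risk can prove the result. We show instead that convexity allows a given fluctuation of the data to harm the unregularized risk at only a few scales of $\lambda$, and we count these scales. Without convexity the iterated logarithm does affect the risk, and we find the exact condition in that case too.

Section 2 introduces contaminated and approximate SVMs. Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix.

## 2. CONTAMINATED AND APPROXIMATE SVMS

The following assumption is in force throughout. It does not include convexity.

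**Assumption 1.** The space $\mathcal X$ is a complete separable metric space, $\mathcal Y\subset\mathbb R$ is closed, and P is a Borel distribution on $\mathcal X\times\mathcal Y$. The loss $L\ge0$ is measurable and Lipschitz continuous. The kernel $k$ is bounded and measurable. Its RKHS $\mathcal H$ is separable and dense in $L_1(\mu)$ for every distribution $\mu$ on $\mathcal X$.

A point $f$ is an *$\eta$-minimizer* of a function $F$ if $F(f)\le\inf F+\eta$. We write $\|\cdot\|_{\mathcal M}$ for the total variation norm.

**Definition 2.** For $\lambda>0$ and $\varepsilon,\eta\ge0$, let $\mathcal S_n(\lambda,\varepsilon,\eta)$ be the set of all $f\in\mathcal H$ that are $\eta$-minimizers of $\mathcal R^{reg}_{L^\star,\mathrm Q,\lambda}$ for some distribution Q with $\|\mathrm Q-\mathrm D_n\|_{\mathcal M}\le2\varepsilon$. The *worst-case risk* is

$$\overline{\mathcal R}_n(\lambda,\varepsilon,\eta):=\sup\{\mathcal R_{L^\star,\mathrm P}(f):f\in\mathcal S_n(\lambda,\varepsilon,\eta)\}.$$

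This covers an adversary who inspects the sample and replaces up to $\varepsilon n$ observations, inputs included. The set $\mathcal S_n(\lambda,0,0)$ consists of the empirical SVMs. It is not empty, because the minimization can be restricted to the span of $\Phi(X_1),\ldots,\Phi(X_n)$, where the objective is continuous and coercive. Probabilities of sets not known to be measurable are outer probabilities.

**Proposition 3.** *Put $\kappa:=|L|_1\|k\|_\infty$, and let $f\in\mathcal S_n(\lambda,\varepsilon,\eta)$ and $g\in\mathcal H$.*

*i) We have $\inf_{\mathcal H}\mathcal R_{L^\star,\mathrm P}=\mathcal R^*_{L^\star,\mathrm P}$.*

*ii) We have $\mathcal R^{reg}_{L^\star,\mathrm D_n,\lambda}(f)\le\mathcal R^{reg}_{L^\star,\mathrm D_n,\lambda}(g)+\eta+2\kappa\varepsilon\|f-g\|_{\mathcal H}$.*

*iii) If $L$ is convex, then $f$ is an $\eta'$-minimizer of $\mathcal R_{L^\star,\mathrm D_n}+\lambda\|\cdot-g\|_{\mathcal H}^2$, where $\eta':=2\eta+4(\kappa\varepsilon+\lambda\|g\|_{\mathcal H})^2/\lambda$.*

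## 3. MAIN RESULTS

We study the convergence

$$\overline{\mathcal R}_n(\lambda_n,\varepsilon_n,\eta_n)\to\mathcal R^*_{L^\star,\mathrm P},\qquad n\to\infty,\tag{2}$$

under the conditions

$$\lambda_n\to0,\qquad\liminf_{n\to\infty}n\lambda_n>0,\qquad\varepsilon_n^2/\lambda_n\to0,\qquad\eta_n\to0.\tag{3}$$

No moment of $Y$ is assumed, and the Bayes risk may be $-\infty$.

**Theorem 4** (Strong consistency under contamination). *Let $L$ be convex. For every P there is an event of $\mathrm P^\infty$-probability one on which (2) holds simultaneously for all sequences satisfying (3).*

The case $\varepsilon_n=\eta_n=0$ contains both parts of Theorem 8 of CVS. Since the null set does not depend on the sequences, $\lambda_n$ may be chosen from an interval $[c/n,\bar\lambda_n]$ with $\bar\lambda_n\to0$ by any data-dependent rule. The minimizer of $\frac12\|f\|_{\mathcal H}^2+C\sum_{i\le n}L(X_i,Y_i,f(X_i))$ with a *fixed* cost $C$ corresponds to $\lambda_n=1/(2Cn)$. It is therefore strongly consistent for every P, even after $o(\sqrt n)$ observations have been replaced.

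Each condition in (3) is needed, already for median regression with the Gaussian kernel.

**Theorem 5** (Necessity). *Let $\mathcal X=\mathbb R^d$, $\mathcal Y=\mathbb R$, $L(x,y,t)=|y-t|$, and let $k$ be a Gaussian RBF kernel. If deterministic sequences $(\lambda_n)$, $(\varepsilon_n)$, $(\eta_n)$ violate (3), then there is a P for which (2) does not even hold in probability.*

We now drop convexity. For a deterministic sequence $(\lambda_n)$ put $a_j:=2^j\min\{\lambda_n:2^j\le n<2^{j+1}\}$, and consider the condition

$$\sum_{j\ge1}\exp(-Ka_j)<\infty\quad\text{for some }K>0.\tag{4}$$

It holds if $\liminf n\lambda_n/\ln\ln n>0$. It fails if $n\lambda_n/\ln\ln n\to0$.

**Theorem 6** (Non-convex losses). *Let deterministic sequences satisfy (3). Then (2) holds in probability for every P. It holds almost surely if (4) is satisfied, or if $\mathbb E_{\mathrm P}L(X,Y,0)<\infty$.*

**Theorem 7** (The iterated logarithm). *Let $\mathcal Y=\mathbb R$, and let $(\lambda_n)$ be a positive null sequence that violates (4).*

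*i) Let $L(x,y,t)=\min\{|y-t|,\,1+2|y|\}$. For every kernel as in Assumption 1 there is a P with $\mathcal R^*_{L^\star,\mathrm P}=0$ such that, almost surely, for infinitely many $n$ every empirical SVM has risk at least $1/2$.*

*ii) Let $L(x,y,t)=|y-t|$, $\mathcal X=\mathbb N_0$, and $k(x,x')=\mathbf 1\{x=x'\}$. There is a P with $\mathcal R^*_{L^\star,\mathrm P}=0$ such that $\limsup_n\lambda_n\|f_{L^\star,\mathrm D_n,\lambda_n}\|_{\mathcal H}^2=\infty$ almost surely.*

Thus, for deterministic sequences, (2) holds almost surely for all P, all kernels, and all convex losses as in Assumption 1 if and only if (3) holds. With non-convex losses included, it does so if and only if (3) and (4) hold. Part *ii)* with $\lambda_n=1/n$ shows that the regularized risk can be almost surely unbounded in the situation of Theorem 4.

For quantile regression, Theorem 4 also gives convergence of the predictors. The $\tau$-pinball loss is $\tau(y-t)^++(1-\tau)(t-y)^+$, where $\tau\in(0,1)$.

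**Corollary 8** (Conditional quantiles). *Let $L$ be the $\tau$-pinball loss. Suppose that the conditional $\tau$-quantile $f^*$ is $\mathrm P_X$-almost surely unique and that $\mathcal R^*_{L^\star,\mathrm P}>-\infty$. On the event of Theorem 4, all sequences satisfying (3) and all $f_n\in\mathcal S_n(\lambda_n,\varepsilon_n,\eta_n)$ obey $\mathbb E_{\mathrm P_X}\min\{1,|f_n-f^*|\}\to0$.*

The Bayes risk is finite whenever $f^*\in L_1(\mathrm P_X)$, however heavy the tails of the noise are.

## 4. DISCUSSION

Under the hypotheses of CVS, almost sure consistency requires no more regularization than consistency in probability. The tolerable fraction of outliers is $o(\sqrt{\lambda_n})$, in place of the $o(\lambda_n)$ given by the bias bound in the RKHS norm. Proposition 3 reduces contamination to an optimization error by an elementary argument. The main work is the almost sure control of all approximate minimizers at $\lambda_n\asymp1/n$.

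CVS left bounded non-convex losses outside the scope of their paper. If such a loss is Lipschitz continuous, Theorem 6 gives almost sure consistency under (3) alone.

We mention three limitations. *(i)* The conditions are exact for the classes of losses and kernels considered. A particular loss, kernel, or input space may allow weaker ones. *(ii)* Theorem 6 concerns approximate global minimizers, which can be hard to compute. *(iii)* Corollary 8 excludes $\mathcal R^*_{L^\star,\mathrm P}=-\infty$, because risks tending to $-\infty$ do not determine a limit of the predictors.

## APPENDIX: MATHEMATICAL FACTS AND PROOFS

Rescaling $L$ and $k$ multiplies $\lambda$ and $\eta$ by constants, which affects neither (3) nor (4). In Section A.1 and in the proofs of Theorems 4 and 6 we therefore assume $|L|_1\le1$ and $\|k\|_\infty\le1$. Then $\|f\|_\infty\le\|f\|:=\|f\|_{\mathcal H}$.

We write $z=(x,y)$, $\ell_f(z):=L^\star(x,y,f(x))$, $\mathrm Q\phi:=\int\phi\,d\mathrm Q$, and

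$$R(f):=\mathrm P\ell_f,\qquad R_n(f):=\mathrm D_n\ell_f,\qquad\nu_n:=\mathrm D_n-\mathrm P,\qquad\|\nu_n\|_{\mathcal G}:=\sup_{\phi\in\mathcal G}|\nu_n\phi|.$$

All classes $\mathcal G$ below are separable in the supremum norm, so these suprema reduce to countable ones. The closed unit ball of $\mathcal H$ is $B_{\mathcal H}$.

### A.1 Mathematical prerequisites

#### A.1.1 Convexity

If $F$ is the sum of a continuous convex function on $\mathcal H$ and $\theta\|\cdot\|^2$ with $\theta>0$, then $F$ has a unique minimizer $u_0$, and

$$F(u)-F(u_0)\ge\theta\|u-u_0\|^2.\tag{5}$$

The next result is part of Theorem 7 of CVS. Its proof there does not use their convention $L(x,y,y)=0$.

**Theorem 9** (Representer theorem). *Let $L$ be convex, Q a distribution, and $\lambda>0$. There is a measurable $h$ with $|h|\le|L|_1$ such that $h(z)\in\partial L^\star(x,y,f_{L^\star,\mathrm Q,\lambda}(x))$ for all $z$, and $f_{L^\star,\mathrm Q,\lambda}=-(2\lambda)^{-1}\mathrm Q(h\Phi)$.*

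#### A.1.2 Empirical processes

The first lemma combines Bousquet's inequality with a reverse martingale argument, in the manner of Manole and Ramdas [2023].

**Lemma 10** (Maximal inequality). *Suppose $|\phi|\le b$ and $\mathrm P\phi^2\le\sigma^2$ for all $\phi\in\mathcal G$. For $N\in\mathbb N$ and $t>0$, with probability at least $1-e^{-t}$,*

$$\sup_{n\ge N}\|\nu_n\|_{\mathcal G}\le2\,\mathbb E\|\nu_N\|_{\mathcal G}+\sigma\sqrt{2t/N}+3bt/N.$$

*Proof.* Put $Z:=N\|\nu_N\|_{\mathcal G}$ and $V:=N\sigma^2+4b\,\mathbb EZ$. By Bousquet [2002], see also Giné and Nickl [2016, Theorem 3.3.9],

$$\ln\mathbb Ee^{s(Z-\mathbb EZ)}\le\frac V{4b^2}\,(e^{2bs}-1-2bs),\qquad s\ge0.$$

The sequence $(\|\nu_n\|_{\mathcal G})$ is a reverse submartingale [van der Vaart and Wellner, 1996, Lemma 2.4.5]. Hence so is $(\exp(sN\|\nu_n\|_{\mathcal G}))$. By Doob's inequality, the Chernoff bound for $Z$ also applies to $\sup_{n\ge N}N\|\nu_n\|_{\mathcal G}$. This supremum is therefore at most $\mathbb EZ+\sqrt{2Vt}+2bt/3$ with probability at least $1-e^{-t}$. Finally, $\sqrt{2Vt}\le\sigma\sqrt{2Nt}+\mathbb EZ+2bt$. □

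Call a measurable $\varphi:(\mathcal X\times\mathcal Y)\times\mathbb R\to\mathbb R$ *admissible* if every $\varphi(z,\cdot)$ is 1-Lipschitz and vanishes at $0$. Put $\varphi_v(z):=\varphi(z,v(x))$. For bounded $V\subset\mathcal H$, symmetrization and the contraction principle [Ledoux and Talagrand, 1991, Theorem 4.12] give

$$\mathbb E\sup_{v\in V}|\nu_N\varphi_v|\le\frac4N\,\mathbb E\sup_{v\in V}\Big|\Big\langle v,\sum_{i\le N}\zeta_i\Phi(X_i)\Big\rangle\Big|,\tag{6}$$

where the $\zeta_i$ are independent random signs.

**Lemma 11** (Global bound). *Let $\varphi$ be admissible, $\beta>0$, $t\ge1$, $N\in\mathbb N$, and $a:=37\beta\sqrt{t/N}$. With probability at least $1-2e^{-t}$,*

$$|\nu_n\varphi_{\beta u}|\le\tfrac12\|u\|^2+a+a^4\qquad\text{for all }n\ge N,\ u\in\mathcal H.$$

*Proof.* For $V=bB_{\mathcal H}$ the right side of (6) is at most $4b/\sqrt N$. By Lemma 10,

$$\sup_{n\ge N}\sup_{v\in V}|\nu_n\varphi_v|\le13b\sqrt{t/N}$$

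with probability at least $1-e^{-t}$. (For $t>N$ use the trivial bound $2b$.) Apply this with $(2^i\beta,2^it)$ in place of $(b,t)$, for all $i\ge0$. The failure probabilities sum to at most $2e^{-t}$. Taking the least $i$ with $\|u\|\le2^i$ gives $|\nu_n\varphi_{\beta u}|\le a\max\{1,\|u\|\}^{3/2}$. Now use $ax^{3/2}\le x^2/2+a^4$. □

#### A.1.3 The covariance operator

The operator $\Sigma:=\mathbb E\,\Phi(X)\otimes\Phi(X)$ has eigenvalues $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$, and $\|\Sigma^{1/2}v\|=\|v\|_{L_2(\mathrm P_X)}$. For $s>0$ put

$$A_s:=(\Sigma+s^2\mathrm{id})^{1/2},\qquad\omega(s):=s^2\,\mathbb E\|A_s^{-1}\Phi(X)\|^2=\sum_i\frac{s^2\alpha_i}{\alpha_i+s^2}.$$

By dominated convergence, $\omega(s)\to0$ as $s\to0$. Let $\mathcal E:=\Sigma^{1/2}B_{\mathcal H}$, and let $\mathcal N(s)$ be the least size of an $s$-net of $\mathcal E$ contained in $\mathcal E$. The following fact is classical.

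**Lemma 12** (Entropy). *We have $s^2\ln\mathcal N(s)\to0$ as $s\to0$.*

*Proof.* Let $\mathcal E'\subset\mathcal E$ be the projection of $\mathcal E$ onto the span of the eigenvectors with $\alpha_i>s^2/4$. Every point of $\mathcal E$ is within $s/2$ of $\mathcal E'$. So a maximal $s/2$-separated subset of $\mathcal E'$ is an $s$-net of $\mathcal E$. Within the span, the open balls of radius $s/4$ around its points are disjoint and lie in $\frac32\mathcal E'$. Comparing volumes,

$$s^2\ln\mathcal N(s)\le\sum_{i:\,\alpha_i>s^2/4}s^2\ln(6\sqrt{\alpha_i}/s).$$

The $i$th term is at most $18\alpha_i$ and tends to $0$, so dominated convergence applies. □

The next proof uses the standard estimate of local Rademacher averages of kernel classes, compare Bartlett, Bousquet, and Mendelson [2005].

**Lemma 13** (Local bound). *There are numbers $\Gamma(\sigma,N)$, tending to $0$ as $(\sigma,N)\to(0,\infty)$, with the following property. For every admissible $\varphi$ and $t>0$, with probability at least $1-e^{-t}$,*

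$$|\nu_n\varphi_v|\le N^{-1/2}\big(2\Gamma(\sigma,N)+\sigma\sqrt{2t}+3tN^{-1/2}\big)$$

*for all $n\ge N$ and all $v\in B_{\mathcal H}$ with $\mathrm P\varphi_v^2\le\sigma^2$.*

*Proof.* Let $\mathcal G$ be the class of these $\varphi_v$. Let $\Gamma(\sigma,N)$ be the supremum of $\sqrt N\,\mathbb E\|\nu_N\|_{\mathcal G}$ over all admissible $\varphi$. The inequality is then Lemma 10, and it remains to prove that $\Gamma\to0$.

Fix $s>0$ and let $\sigma\le s$. Choose an $s$-net $v_1,\ldots,v_{\mathcal N(s)}\in B_{\mathcal H}$ of $B_{\mathcal H}$ for the $L_2(\mathrm P_X)$-norm. Let $\mathcal G_i$ consist of those $\varphi_v\in\mathcal G$ with $\|v-v_i\|_{L_2(\mathrm P_X)}\le s$. If $\mathcal G_i$ is not empty, then $\mathrm P\varphi_{v_i}^2\le4s^2$. Moreover $\varphi_v-\varphi_{v_i}=\varphi'_{v-v_i}$ for an admissible $\varphi'$, and $\|A_s(v-v_i)\|^2\le5s^2$ for these $v$. So (6) and the Cauchy–Schwarz inequality give

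$$\sqrt N\,\mathbb E\|\nu_N\|_{\mathcal G_i}\le9\sqrt{\omega(s)}+2s.$$

Apply Lemma 10 to each $\mathcal G_i$ with $t+\ln\mathcal N(s)$ in place of $t$, take a union bound, and integrate over $t$. This yields

$$\Gamma(\sigma,N)\le18\sqrt{\omega(s)}+4s+s\sqrt{2(1+\ln\mathcal N(s))}+3(1+\ln\mathcal N(s))/\sqrt N.$$

Let $(\sigma,N)\to(0,\infty)$, and then let $s\to0$ using Lemma 12. □

### A.2 Proofs for Section 2

*Proof of Proposition 3.* *(i)* If $R(f)$ exists, then $R(f\mathbf 1\{|f|\le m\})\to R(f)$ as $m\to\infty$, by monotone convergence applied to $\ell_f^+$ and $\ell_f^-$. Hence the Bayes risk is the infimum of $R$ over $L_1(\mathrm P_X)$. On that space $R$ is Lipschitz continuous and $\mathcal H$ is dense.

*(ii)* This follows from $|(\mathrm Q-\mathrm D_n)(\ell_f-\ell_g)|\le2\varepsilon\kappa\|f-g\|$.

*(iii)* Let $f_0$ minimize $F:=R_n+\lambda\|\cdot-g\|^2$. Put $d:=F(f)-F(f_0)$ and $a:=\kappa\varepsilon+\lambda\|g\|$. Up to a constant, $F$ equals $\mathcal R^{reg}_{L^\star,\mathrm D_n,\lambda}-2\lambda\langle g,\cdot\rangle$. By *(ii)* applied to $f_0$, and by (5),

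$$d\le\eta+2a\|f-f_0\|\le\eta+2a\sqrt{d/\lambda}\le\eta+d/2+2a^2/\lambda.$$

Hence $d\le\eta'$. □

### A.3 Proofs for Section 3

Theorem 4 rests on the following proposition. Let $L$ be convex, and fix $g\in\mathcal H$, $c>0$, and $\rho\in(0,1/4)$. For $j\ge0$ put $N_j:=\lceil c4^{j-1}\rceil$ and

$$\psi_j(u):=R(g+2^ju)-R(g),\qquad\psi_{n,j}(u):=R_n(g+2^ju)-R_n(g).$$

These functions are convex and continuous, and they vanish at $0$.

**Proposition 14.** *Let $\mathcal F_j$ be the event that, for some $n\ge N_j$ and some $\theta\in[1,4]$, the function $\psi_{n,j}+\theta\|\cdot\|^2$ has a $\rho$-minimizer $\hat u$ with $\psi_j(\hat u)>10\rho$. Then $\sum_j\mathrm P^\infty(\mathcal F_j)<\infty$.*

*Proof.* **Step 1: a fixed linear perturbation is harmful at few scales.** For $w\in\mathcal H$ and $\theta\in[1,4]$ define

$$G_{j,w,\theta}(u):=\psi_j(u)+\theta\|u\|^2+\langle w,u\rangle,\qquad m_j(w,\theta):=\inf_{u}\big(\psi_j^+(u)+\theta\|u\|^2+\langle w,u\rangle\big).$$

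Convexity gives $\psi_{j-1}(u)=\psi_j(u/2)\le\psi_j(u)/2$. Hence $\psi_{j-1}^+\le\psi_j^+/2$, and $-\|w\|^2/4\le m_{j-1}\le m_j\le0$. The increments $\Delta_j:=m_j-m_{j-1}\ge0$ therefore satisfy

$$\sum_{j\ge1}\Delta_j(w,\theta)\le\|w\|^2/4.\tag{7}$$

Let $u$ be an $\eta$-minimizer of $G_{j,w,\theta}$ with $\psi_j(u)>0$. Since $\inf G_{j,w,\theta}\le m_j$, we have

$$m_{j-1}\le G_{j,w,\theta}(u)-\psi_j(u)/2\le m_j+\eta-\psi_j(u)/2.$$

Thus every $\eta$-minimizer $u$ of $G_{j,w,\theta}$ satisfies

$$\psi_j(u)\le2\eta+2\Delta_j(w,\theta).\tag{8}$$

**Step 2: counting scales.** For $t\in\mathbb N$ put $b_t:=4\sqrt{t/c}$ and $s_t:=\rho/(2b_t)$. Let $\mathcal W_t\subset b_t\mathcal E$ be a $\rho/2$-net of $b_t\mathcal E$ with $\mathcal N(s_t)$ points, and let

$$\mathcal Q_t:=\mathcal W_t\times\big([1,4]\cap t^{-2}\mathbb Z\big).$$

By Lemma 12, $|\mathcal Q_t|=e^{o(t)}$. Call $j\ge1$ *$t$-regular* if $\Delta_j\le\rho$ on $\mathcal Q_t$. By (7), the number $q_t$ of indices that are not $t$-regular satisfies

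$$q_t\le|\mathcal Q_t|\,b_t^2/(4\rho)=e^{o(t)}.$$

In Steps 3 and 4 we find a $t_0$ such that

$$\mathrm P^\infty(\mathcal F_j)\le4e^{-t}\qquad\text{whenever }t_0\le t\le j\text{ and }j\text{ is }t\text{-regular}.\tag{9}$$

This implies the proposition. Indeed, all but finitely many $j\ge t_0$ are $t_0$-regular. For such $j$, let $t_j$ be the largest $t\in[t_0,j]$ for which $j$ is $t$-regular. Then either $t_j=j$, or $j$ is not $(t_j+1)$-regular. Consequently

$$\sum_je^{-t_j}\le\sum_je^{-j}+\sum_tq_{t+1}e^{-t}<\infty.$$

**Step 3: linearizing the empirical process.** Fix $t_0\le t\le j$. We shall enlarge $t_0$ finitely many times, independently of $t$ and $j$. The constant $C$ and the constants in $O(\cdot)$ depend only on $c$. Note that $2^j/\sqrt{N_j}\le2/\sqrt c$.

Let $v$ minimize $\psi_j+5\|\cdot\|^2$. Apply Theorem 9 to the loss $L(x,y,g(x)+\cdot)$, with $\mathrm Q=\mathrm P$ and $\lambda=5\cdot4^{-j}$. It gives a non-random $h$ with $|h|\le1$,

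$$h(z)\in\partial L^\star\big(x,y,(g+2^jv)(x)\big),\qquad2^j\mathrm P(h\Phi)=-10v.$$

Define

$$T_u:=\ell_{g+2^ju}-\ell_{g+2^jv}-2^jh\cdot(u-v),\qquad\xi_n:=2^j\nu_n(h\Phi).$$

Then

$$0\le T_u\le2^{j+1}\|u-v\|,\qquad\mathrm PT_u=\psi_j(u)-\psi_j(v)+10\langle v,u-v\rangle,\tag{10}$$

and

$$\psi_{n,j}(u)-\psi_j(u)-\langle\xi_n,u\rangle-\nu_nT_u\quad\text{does not depend on }u.\tag{11}$$

The set $U:=\{u:\|u-v\|\le t^2,\ \mathrm PT_u\le t^3\}$ is convex and non-random. We claim that, with probability at least $1-4e^{-t}$, the following statements hold for all $n\ge N_j$.

(a) For all $u\in\mathcal H$, $|\psi_{n,j}(u)-\psi_j(u)|\le\frac12\|u\|^2+Ct^2$.

(b) Some $w\in\mathcal W_t$ satisfies $\|\xi_n-w\|\le\rho$.

(c) If $(w,\theta')\in\mathcal Q_t$ and the minimizer $u_0$ of $G_{j,w,\theta'}$ lies in $U$, then $|\nu_n(T_u-T_{u_0})|\le\rho$ for all $u\in U$ with $\|u-u_0\|\le1$.

Statement (a) is Lemma 11 with $\beta=2^j$. It fails with probability at most $2e^{-t}$.

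For (b), write $s=s_t$ and apply Lemma 10 to $\mathcal G=\{hu:\|A_su\|\le1\}$, with $\sigma=1$ and $b=1/s$. Here $\|\nu_n\|_{\mathcal G}=2^{-j}\|A_s^{-1}\xi_n\|$ and $\mathbb E\|\nu_{N_j}\|_{\mathcal G}\le s^{-1}\sqrt{\omega(s)/N_j}$. So, with probability at least $1-e^{-t}$,

$$\sup_{n\ge N_j}\|A_s^{-1}\xi_n\|\le\frac{b_t}2\left(\frac{2\sqrt{\omega(s)}}{s\sqrt t}+\sqrt2+\frac3{s\sqrt t}\cdot\frac t{\sqrt{N_j}}\right).$$

Now $s\sqrt t=\rho\sqrt c/8$ is constant, $\omega(s_t)\to0$, and $t/\sqrt{N_j}\le j/\sqrt{N_j}\to0$. Hence the right side is at most $b_t$ if $t_0$ is large. Since $\|A_s-\Sigma^{1/2}\|\le s$, the point $\xi_n$ is then within $sb_t=\rho/2$ of $\Sigma^{1/2}A_s^{-1}\xi_n\in b_t\mathcal E$. This gives (b).

For (c), fix such a point $u_0$, which is non-random. We have $2^{-j-1}(T_u-T_{u_0})=\varphi_{u-u_0}$ for an admissible $\varphi$. For $u\in U$, (10) gives

$$\mathrm P\varphi_{u-u_0}^2\le4^{-j-1}(\mathrm PT_u^2+\mathrm PT_{u_0}^2)\le2^{-j}t^5\le2^{-j}j^5=:\sigma_j^2.$$

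Apply Lemma 13 with $2j$ in place of $t$. With probability at least $1-e^{-2j}$, the deviations in (c) are at most

$$\frac4{\sqrt c}\Big(2\Gamma(\sigma_j,N_j)+2\sigma_j\sqrt j+6j/\sqrt{N_j}\Big).$$

For large $t_0$ this is at most $\rho$, and also $|\mathcal Q_t|\le e^t$. A union bound shows that (c) fails with probability at most $e^{t-2j}\le e^{-t}$. The claim follows.

**Step 4: proof of (9).** Assume (a)–(c), and let $j$ be $t$-regular. Let $n\ge N_j$ and $\theta\in[1,4]$. Let $\hat u$ be a $\rho$-minimizer of $F:=\psi_{n,j}+\theta\|\cdot\|^2$ with $\psi_j(\hat u)>0$. We must show that $\psi_j(\hat u)\le10\rho$.

Comparing $\hat u$ with $0$ and with $v$, we obtain from (a) that

$$\psi_j(\hat u)+\tfrac12\|\hat u\|^2-Ct^2\le F(\hat u)\le\rho+\min\big\{0,\ \psi_j(v)+\tfrac92\|v\|^2+Ct^2\big\}.$$

Hence $\|\hat u\|=O(t)$ and $\psi_j(\hat u)=O(t^2)$. We also get $\psi_j(v)+\frac92\|v\|^2\ge-O(t^2)$. Since $\psi_j(v)+5\|v\|^2\le0$, it follows that $\|v\|=O(t)$ and $|\psi_j(v)|=O(t^2)$.

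By (b), choose $(w,\theta')\in\mathcal Q_t$ with $\|\xi_n-w\|\le\rho$ and $|\theta-\theta'|\le t^{-2}$. Let $u_0$ minimize $G:=G_{j,w,\theta'}$. From $G(u_0)\le0$, $\mathrm PT_{u_0}\ge0$, and (10) we get

$$\|u_0\|^2\le-\psi_j(u_0)+b_t\|u_0\|\le O(t^2)+O(t)\|u_0\|.$$

So $\|u_0\|=O(t)$. Also $\psi_j(u_0)\le b_t^2/4$, again because $G(u_0)\le0$. By (10), $\mathrm PT_{\hat u}$ and $\mathrm PT_{u_0}$ are $O(t^2)$. For large $t_0$, the points $\hat u$ and $u_0$ therefore lie in $U$, and so does the segment between them.

Let $u$ be a point of this segment with $\|u-u_0\|\le1$. Convexity of $F$ gives $F(u)\le F(u_0)+\rho$. By (11),

$$[F(u)-F(u_0)]-[G(u)-G(u_0)]=\langle\xi_n-w,u-u_0\rangle+\nu_n(T_u-T_{u_0})+(\theta-\theta')(\|u\|^2-\|u_0\|^2).$$

The first two terms are at most $\rho$ in absolute value, by the choice of $w$ and by (c). The third is $O(1/t)$, hence at most $\rho$ in absolute value for large $t_0$. With (5) we obtain

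$$\|u-u_0\|^2\le G(u)-G(u_0)\le4\rho<1.$$

Thus no point of the segment is at distance exactly $1$ from $u_0$. So $\|\hat u-u_0\|<1$, and the last display applies to $u=\hat u$. That is, $\hat u$ is a $4\rho$-minimizer of $G$. By (8) and $t$-regularity, $\psi_j(\hat u)\le8\rho+2\rho=10\rho$. □

*Proof of Theorem 4.* Apply Proposition 14 and the Borel–Cantelli lemma for all $g$ in a countable dense subset of $\mathcal H$ and all rational $c>0$ and $\rho\in(0,1/4)$. We obtain an event of probability one on which, for each such triple, only finitely many $\mathcal F_j$ occur.

Fix an outcome in this event and sequences satisfying (3). Fix a triple $(g,c,\rho)$ with $c<\liminf n\lambda_n$. For large $n$, define $j=j(n)$ by $\theta:=4^j\lambda_n\in[1,4)$. Then $j\to\infty$ and $n\ge c/\lambda_n\ge c4^{j-1}$, so $n\ge N_j$.

By (3), the number $\eta'$ in Proposition 3*(iii)* tends to $0$. Hence, for large $n$ and every $f\in\mathcal S_n(\lambda_n,\varepsilon_n,\eta_n)$, the point $2^{-j}(f-g)$ is a $\rho$-minimizer of $\psi_{n,j}+\theta\|\cdot\|^2$. Therefore

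$$\limsup_n\overline{\mathcal R}_n(\lambda_n,\varepsilon_n,\eta_n)\le R(g)+10\rho.$$

Take the infimum over $g$ and $\rho$, and use Proposition 3*(i)*. The lower bound $\overline{\mathcal R}_n\ge\mathcal R^*_{L^\star,\mathrm P}$ holds by definition. □

*Proof of Theorem 5.* By Theorem 9, the SVM of a data set of size $n$ has the form $f=(2n\lambda)^{-1}\sum_l c_l\Phi(x_l)$ with $|c_l|\le1$. In particular $\|f\|_\infty\le1/(2\lambda)$, so $c_l=1$ whenever $y_l=1/\lambda$.

Given countably many numbers $\gamma_i>0$, we can successively choose distinct points $p_i\in\mathbb R^d$ with $k(p_i,p_l)\le\min\{\gamma_i,\gamma_l\}$ for $i\ne l$. Suppose that all inputs are among these points. If $p_i$ occurs $n_+$ times with label $1/\lambda$ and $n_-$ times with other labels, then

$$f(p_i)\ge\frac{n_+-n_--n\gamma_i}{2n\lambda}.\tag{12}$$

*Case 1: $\lambda_n\ge a>0$ infinitely often.* For $\mathrm P=\delta_{(0,1/a)}$, the excess risk of the empirical SVM is at least $1/(2a)$ for these $n$. In the remaining cases we may assume $\lambda_n\to0$.

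*Case 2: $\limsup\eta_n>a>0$.* For $\mathrm P=\delta_{(0,0)}$, the function $a\Phi(0)$ has excess risk $a$ and is an $\eta_n$-minimizer infinitely often.

*Case 3: $\liminf n\lambda_n=0$.* Choose increasing $n_m\ge2^m$, $m\ge1$, with $n_m\lambda_{n_m}\le4^{-m}$. Let the $m$th group consist of $n_m$ of the points $p_i$, each with $\gamma_i=1/(2n_m)$ and $\mathrm P_X$-mass $2^{-m}/n_m$. On this group let $Y=0$ with probability $2/3$, and $Y=1/\lambda_{n_m}$ otherwise. Then $R(f)\ge\frac13\|f\|_{L_1(\mathrm P_X)}$ on $\mathcal H$, and the Bayes risk is $0$.

Let $n=n_m$ and $q:=2^{-m}n\ge1$. Let $V$ count the points of the $m$th group that are sampled exactly once, and with a non-zero label. Then

$$\mathbb EV=\tfrac q3(1-2^{-m}/n)^{n-1}\ge q/6.$$

Since $V$ is at most the number of observations in the group, $\mathbb EV^2\le q^2+q\le2q^2$. By the Paley–Zygmund inequality, $V\ge q/12$ with probability at least $1/288$. In that case (12) shows that the empirical SVM has risk at least

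$$\frac13\cdot\frac q{12}\cdot\frac{2^{-m}}n\cdot\frac1{4n\lambda_n}\ge\frac1{144}.$$

*Case 4: $\liminf n\lambda_n>0$, and $\varepsilon_n^2\ge a\lambda_n$ infinitely often for some $a>0$.* Put $q_n:=\lfloor n\sqrt{a\lambda_n}\rfloor$, so that $q_n\to\infty$ and $q_n/n\to0$. Among those $n$, choose $n_1<n_2<\cdots$ such that the numbers $\pi_i:=q_{n_i}/n_i$ are positive and have sum at most $1$. Give $p_i$ the mass $\pi_i/8$, with $\gamma_i=\pi_i/4$. Put the remaining mass on $p_0$, with $\gamma_0=1$, and let $Y=0$. Then $R(f)=\|f\|_{L_1(\mathrm P_X)}$.

Let $n=n_i$. By Markov's inequality, $p_i$ is sampled at most $q_n/4$ times with probability at least $1/2$. Replace $q_n\le\varepsilon_nn$ observations by $(p_i,1/\lambda_n)$. By (12), the resulting SVM satisfies $f(p_i)\ge q_n/(4n\lambda_n)$. Its risk is at least $q_n^2/(32n^2\lambda_n)$, which tends to $a/32$. □

*Proof of Theorem 6.* Fix $g\in\mathcal H$, $\rho>0$, and $0<c<\liminf n\lambda_n$. Put $r:=R(g)+\rho$, $L_0(z):=L(x,y,0)$, and $\mathcal S_n:=\mathcal S_n(\lambda_n,\varepsilon_n,\eta_n)$. We have $2\varepsilon\|f\|\le\frac\lambda2\|f\|^2+2\varepsilon^2/\lambda$. So Proposition 3*(ii)*, (3), and the strong law for $R_n(g)$ show that, almost surely for all large $n$,

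$$R_n(f)+\tfrac12\lambda_n\|f\|^2<r\qquad\text{for all }f\in\mathcal S_n.\tag{13}$$

By Proposition 3*(i)* it suffices to prove that $\sup_{\mathcal S_n}R\le r+2\rho$. For the first assertion this must hold with probability tending to one. For the others it must hold almost surely for all large $n$.

*Claim.* For every $K'>0$ there is a $\mu_0>0$ with the following property. If $0<\mu\le\mu_0$ and $1\le t\le K'\mu N$, then with probability at least $1-3e^{-t}$,

$$R_n(f)+\mu\|f\|^2<r\ \Longrightarrow\ R(f)\le r+\rho\qquad\text{for all }n\ge N,\ f\in\mathcal H.$$

To prove this, let $f$ satisfy the premise and $R(f)>r$. On the event of Lemma 11 with $\beta=\mu^{-1/2}$, we have $R(f)+\frac\mu2\|f\|^2\le r+C$, where $C>0$ depends only on $K'$. Hence $R(f)\le r+C$ and $\|f\|\le b:=\sqrt{2C/\mu}$. Because $L\ge0$, we have $\ell_f^-\le\min\{b,L_0\}$. Therefore

$$\mathrm P(\ell_f/b)^2\le\frac{R(f)+2\mathrm P\ell_f^-}b\le\frac{|r|+C}b+2\,\mathrm P\min\{1,L_0/b\}=:\sigma^2,$$

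and $\sigma\to0$ as $\mu\to0$. Also $\ell_f/b=\varphi_{f/b}$ for an admissible $\varphi$. On the event of Lemma 13 we get

$$|\nu_n\ell_f|\le\sqrt{2CK'}\,\Big(2\Gamma(\sigma,N)+\sqrt2\,\sigma+3\sqrt{K'\mu}\Big).$$

Since $N\ge1/(K'\mu)$, this is at most $\rho$ if $\mu_0$ is small. Then $R(f)\le R_n(f)+\rho<r+\rho$, which proves the claim.

For convergence in probability, fix any $t\ge1$. Combine (13) with the claim for $N=n$, $\mu=\lambda_n/2$, and $K'=2t/c$. The upper limit of the failure probabilities is at most $3e^{-t}$, and $t$ is arbitrary.

Under (4), apply the claim with $N=2^j$, $\mu=2^{-j-1}a_j$, $t=Ka_j$, and $K'=2K$. Here $\mu\to0$, $t\to\infty$, and $\mu\le\lambda_n/2$ for $2^j\le n<2^{j+1}$. The failure probabilities are summable in $j$, so (13) and the Borel–Cantelli lemma give the assertion.

Finally suppose that $\mathrm PL_0<\infty$. Choose $m>0$ with $\mathrm P(L_0-m)^+<\rho$, and put $\tilde\ell_f:=\max\{\ell_f,-m\}$. Then $0\le\tilde\ell_f-\ell_f\le(L_0-m)^+$, and $\tilde\ell_f=\varphi_f$ for an admissible $\varphi$. Note also that $R_n(f)\ge-\mathrm D_nL_0$. By (13) and the strong law there is a non-random $C$ such that, almost surely for all large $n$ and all $f\in\mathcal S_n$,

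$$\|f\|\le\beta_n:=C\sqrt n,\qquad\mathrm D_n\tilde\ell_f<r+\rho.$$

Apply Lemmas 11 and 13 with $N=n$ and $t=2\ln n$, so that the failure probabilities are summable. Lemma 11 with $\beta=\beta_n$ gives $\mathrm P\tilde\ell_f=O(\ln^2n)$ for these $f$, with a non-random constant. Hence

$$\mathrm P(\tilde\ell_f/\beta_n)^2\le(\mathrm P\tilde\ell_f+2m)/\beta_n=O(n^{-1/2}\ln^2n).$$

Lemma 13 now gives $\sup_{f\in\mathcal S_n}|\nu_n\tilde\ell_f|\to0$ almost surely. Thus $R(f)\le\mathrm P\tilde\ell_f\le r+2\rho$ for all large $n$ and all $f\in\mathcal S_n$. □

For Theorem 7 we need a variant of the lower half of the law of the iterated logarithm.

**Lemma 15.** *Let $(S_n)$ be a random walk whose steps are symmetric, bounded, and not almost surely zero. If $\lambda_n\to0$ and (4) fails, then $\limsup_nS_n^2/(n^2\lambda_n)=\infty$ almost surely.*

*Proof.* Let $n_j\in[2^j,2^{j+1})$ attain the minimum in the definition of $a_j$. Then $n_j^2\lambda_{n_j}\le2^{j+2}a_j$ and $n_j-n_{j-2}\ge2^{j-1}$. Fix $K\in\mathbb N$, and put $r_j:=\lceil Ka_j\rceil$ and $l_j:=\lfloor2^{j-1}/r_j\rfloor$. Since $a_j=o(2^j)$, we have $l_j\to\infty$.

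By the central limit theorem there is a $p\in(0,1)$ such that $S_l\ge\sqrt l$ has probability at least $p$ for all large $l$. Split the steps between $n_{j-2}$ and $n_j$ into $r_j$ blocks, each of length at least $l_j$. For large $j$, this shows that $S_{n_j}-S_{n_{j-2}}\ge r_j\sqrt{l_j}$ with probability at least $p^{r_j}$. By symmetry the same holds for the negative of this increment. Hence, conditionally on the first $n_{j-2}$ steps, the inequality

$$S_{n_j}^2\ge r_j^2l_j\ge2^{j-2}Ka_j\ge\tfrac K{16}\,n_j^2\lambda_{n_j}$$

has probability at least $p^{r_j}$. As (4) fails, $\sum p^{r_j}$ diverges along the even or along the odd $j$. By Lévy's conditional Borel–Cantelli lemma, the inequality holds infinitely often almost surely. Since $K$ is arbitrary, the assertion follows. □

*Proof of Theorem 7.* Let $M$ take the value $m\in\mathbb N_0$ with probability $2^{-m-1}$, and let $\zeta$ be an independent random sign. Let $(M_i,\zeta_i)$ be independent copies of $(M,\zeta)$. For $m\ge1$ put

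$$S_n^{(m)}:=\sum_{i\le n}\zeta_i\mathbf 1\{M_i\ge m\}\quad\text{in part }(i),\qquad S_n^{(m)}:=\sum_{i\le n}\zeta_i\mathbf 1\{M_i=m\}\quad\text{in part }(ii).$$

We define $0=b_0<b_1<\cdots$ recursively. Given $b_{m-1}$, Lemma 15 provides an $\bar n_m$ such that, with probability at least $1-2^{-m}$, some $n\in[m,\bar n_m]$ satisfies

$$\frac{(S_n^{(m)})^2}{4n^2\lambda_n}>2+b_{m-1}.\tag{14}$$

Choose $b_m$ larger than both $b_{m-1}+1$ and $\max_{n\le\bar n_m}1/(2\lambda_n)$. Set $Y:=\zeta b_M$. Almost surely, for every large $m$ there is an $n\in[m,\bar n_m]$ satisfying (14). For such a pair $(m,n)$ put $t^*:=S_n^{(m)}/(2n\lambda_n)$, so that $|t^*|<b_m$.

Both losses satisfy $L^\star(x,b,t)+L^\star(x,-b,t)\ge0$ for all $b$ and $t$. In both parts $\zeta$ will be independent of $(X,M)$, so the Bayes risk is $0$.

*(i)* Let $X=x_0$ be constant. Denseness gives $k(x_0,x_0)>0$. After rescaling $k$ and $(\lambda_n)$ by the same constant, before the construction above, we may assume $k(x_0,x_0)=1$. The empirical SVMs are then the functions $t\Phi(x_0)$ for which $t$ minimizes

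$$J(t):=\frac1n\sum_{i\le n}L^\star(x_0,Y_i,t)+\lambda_nt^2.$$

At $t^*$, an observation with $M_i\ge m$ has shifted loss $-\zeta_it^*$. Every other observation has shifted loss at most $1+b_{m-1}$. By (14),

$$J(t^*)\le1+b_{m-1}-\frac{(S_n^{(m)})^2}{4n^2\lambda_n}<-1.$$

On the other hand, $J\ge-1$ on $[-1,1]$. So every minimizer has $|t|>1$. The atom $Y=0$ then contributes $1/2$ to the risk, and each pair $\pm b_l$ with $l\ge1$ contributes a non-negative amount.

*(ii)* Let $X=M$. Now $\mathcal H=\ell_2(\mathbb N_0)$, and the objective separates over the coordinates. Its $m$th part is convex and equals $-tS_n^{(m)}/n+\lambda_nt^2$ on $[-b_m,b_m]$. Hence the empirical SVM satisfies $f(m)=t^*$. By (14), $\lambda_n\|f\|^2\ge\lambda_n(t^*)^2>2+b_{m-1}$, which tends to infinity with $m$. □

*Proof of Corollary 8.* We use the self-calibration argument of Steinwart and Christmann [2008, Chapter 3]. The inner risk $C_x(t):=\int L^\star(x,y,t)\,d\mathrm P(y|x)$ is convex, and its minimizers are the conditional $\tau$-quantiles (CVS, Proposition 30). In particular $C_x(f^*(x))\le0$. Truncating $f^*$ and using monotone convergence together with Proposition 3*(i)*, we get $\mathcal R^*_{L^\star,\mathrm P}=\int C_x(f^*(x))\,d\mathrm P_X(x)$.

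For $\rho>0$, the function $\gamma(x):=\min_\pm C_x(f^*(x)\pm\rho)-C_x(f^*(x))$ is almost surely positive. By convexity and Markov's inequality, for every $s>0$,

$$\mathrm P_X(|f_n-f^*|\ge\rho)\le\mathrm P_X(\gamma<s)+s^{-1}\big(R(f_n)-\mathcal R^*_{L^\star,\mathrm P}\big).$$

Let $n\to\infty$ using Theorem 4, and then let $s\to0$. □
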